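# THE PRICE OF A LAYER: A SHARP TRADE-OFF BETWEEN DEPTH, HEADS AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers can often be made shallower by giving each layer more attention heads, but the cost of this exchange has not been known. We determine its worst-case cost up to logarithmic factors. The answer involves the condition number $\kappa$ of the network, the inverse of the smallest relative error in the head outputs that can change the prediction. For every $L$, we give a function of $N$ bits that is computed by $L+1$ layers with one head and $\kappa\le4$. Any $L$-layer transformer with $h$ heads that beats random guessing by a constant on uniform inputs must have $h\kappa=\widetilde\Omega(N^{1/L})$. Conversely, $h\kappa=O(N^{1/L})$ suffices for $L$ layers to compute *every* function, however this product is divided between its factors. Removing one layer can therefore cost as much as collecting the whole input in one token. The lower bound is unconditional. It covers encoders and decoders with arbitrary dimensions, attention scores and MLPs. We also show that the exchange is cheap when attention depends only weakly on token content.

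## 1 INTRODUCTION

A transformer has two ways to gather more information about its input. It can use more heads, which act in parallel, or more layers, which act in sequence. Layers are the more expensive choice in parameters, memory and latency, so it is natural to ask when heads can replace them.

Anonymous (2026) approach this question through conditioning. Under Gaussian assumptions, they show that additional heads improve the conditioning of the attention Jacobian. They then remove almost half of the layers of several vision and language models, add heads, and observe essentially no loss in accuracy. They suggest that well-conditioned transformers may have less need for depth, and they leave open a theoretical account of when the exchange is valid.

In this work, we answer the representational side of that question in the worst case. Any answer that holds at all widths has to involve conditioning: one wide head can average the whole input into a single vector, from which a sufficiently sensitive MLP can compute anything. We show that, once this sensitivity is measured by a condition number $\kappa$, the cost of going from $L+1$ layers to $L$ layers is

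$$\text{heads}\times\text{condition number}=\widetilde\Theta\big(N^{1/L}\big), \tag{1}$$

where $N$ is the number of tokens and the tilde hides powers of $\log N$.

The paper makes three contributions:

1. We prove Equation (1), with matching bounds along the whole trade-off between heads and conditioning. The lower bound holds on uniformly random inputs and remains nontrivial up to depth of order $\log N/\log\log N$.

2. We identify when the exchange is cheap. If the content-dependent part of the attention scores has range $\beta$, a layer can be removed from a well-conditioned one-head model using about $e^{\beta(1+1/L)}$ heads. About $e^{\beta}$ heads can be necessary.

3. We deduce that, for standard transformers with bounded weights, removing one layer can require polynomially many heads at every embedding and head dimension.

## 2 RELATED WORK

**Conditioning.** Anonymous (2026) and Saratchandran et al. (2025) relate the number of heads to singular value ratios within an attention layer. We use the condition number of a decision problem from numerical analysis, which is the inverse distance to a change of answer (Bürgisser & Cucker, 2013). Hahn & Rofin (2024) show that transformers computing sensitive functions lie in sharp minima. Their estimates grow exponentially with the norm of the score matrices, whereas our lower bound does not depend on it.

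**Depth and multi-head attention.** Exact head counts are known for some problems with one layer and a linear readout (Rajaraman et al., 2026). For several layers, Levine et al. (2020) study depth and width in attention without softmax, and Sanford et al. (2024) prove depth lower bounds under a conjecture on parallel computation. Yang et al. (2025) prove a depth hierarchy for fixed-precision transformers whose size does not grow with $N$.

The closest result is due to Chen et al. (2024). They give a task that is easy for $L+1$ causal layers but requires $hdp>N^{2^{-4L}}$ with $L$ causal layers, where $d$ is the head dimension and $p$ is the number of bits of precision. They also show that a comparable bound for encoders would imply a breakthrough in circuit complexity. Our bound covers encoders, does not involve $d$, holds on average, and has the optimal exponent. It charges for conditioning instead of precision, so neither result implies the other.

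**Random restrictions.** Hahn (2020) applied restrictions to hard attention, and Hao et al. (2022) simulated hard attention by constant-depth circuits. Our hard function is a version of the formulas of Sipser (1983) and Håstad (1986). Such formulas also separate running times of parallel machines (Beame & Håstad, 1989). Our random projections are adapted from Rossman et al. (2015) and Håstad (2016), and we analyze them by the encoding method of Razborov (1995) in the weighted form of Thapen (2009).

Two further ingredients handle softmax and give the exact exponent. One is a switching lemma that charges positive and negative literals at very different rates. The other evaluates a softmax average on sparse inputs with about $\kappa$ queries, where sampling would use $\kappa^2$. It borrows the idea of querying heavy variables from Impagliazzo & Rudich (1989).

## 3 THEORETICAL ANALYSIS

### 3.1 PRELIMINARIES AND NOTATION

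**Transformers.** The input is $x\in\{0,1\}^N$. Token $n$ starts in the state $X_n^0=E_n(x_n)$, and states lie in an arbitrary set $\mathcal X$. In layer $\ell\le L$, head $i\le h$ computes

$$\mathbf A^\ell_{i,n}=\sum_j \mathbf{softmax}_j\Big(\phi^\ell_{i,n,j}(X_n^{\ell-1},X_j^{\ell-1})\Big)\,v^\ell_{i,j}(X_j^{\ell-1})\in\mathbb R^d. \tag{2}$$

Here $j$ runs over a fixed nonempty set of positions, the mask, which may depend on $\ell,i,n$. The state is updated by

$$X_n^\ell=\mathbf F_n^\ell\big(X_n^{\ell-1},\mathbf A^\ell_{1,n},\dots,\mathbf A^\ell_{h,n}\big), \tag{3}$$

and the prediction is $\mathbf T(x)=\mathbf H(X_N^L)\in\{0,1\}$. The maps $E,\phi,v,\mathbf F,\mathbf H$ and the dimension $d$ are arbitrary. We only normalize the values so that $\|v\|_2\le1$. Bounded values can always be rescaled in this way, with the scale absorbed into $\mathbf F$.

We call a transformer *standard* if its states lie in $\mathbb R^D$, its scores are scaled dot products of linear queries and keys, its values are linear, and its update is

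$$X_n\mapsto\mathbf F\big(X_n+[\mathbf A_{1,n},\dots,\mathbf A_{h,n}]\,\mathbf P\big),$$

where $\mathbf F$ is a residual MLP, possibly with normalization. Its weights are shared across positions.

**Condition number.** A *$\delta$-perturbed run* adds to each $\mathbf A^\ell_{i,n}$ an arbitrary vector of norm at most $\delta$ before Equation (3) is applied. We define

$$\kappa(\mathbf T,x)=\inf\{1/\delta:\ 0<\delta\le1,\ \text{every }\delta\text{-perturbed run on }x\text{ outputs }\mathbf T(x)\} \tag{4}$$

and $\kappa(\mathbf T)=\max_x\kappa(\mathbf T,x)$. Suppose that the prediction is the sign of a smooth logit of magnitude at least $\mu$. If the Jacobian of this logit with respect to the perturbations has norm at most $\Lambda$, with perturbations measured as above, then $\kappa\le\max(1,\Lambda/\mu)$.

Throughout, $\log$ has base 2, and $c,C>0$ denote absolute constants.

### 3.2 MAIN THEORETICAL RESULT

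**Theorem 3.1.** *For all $L\ge1$ and $N\ge64^L$, there is an explicit function $f:\{0,1\}^N\to\{0,1\}$ for which the following hold.*

(i) ***One more layer needs one head.*** *A standard transformer with $L+1$ layers, one head per layer, $D=O(\log N)$ and $\kappa\le4$ computes $f$, with or without a causal mask.*

(ii) ***Lower bound.*** *Let $0<\varepsilon\le1/2$ and $\kappa_0\ge1$. If $\mathbf T$ is any transformer with $L$ layers and $h$ heads per layer, and*

$$h\,\kappa_0\le c\,\varepsilon^4\,\frac{N^{1/L}}{\log^6N}, \tag{5}$$

*then for uniformly random $x$,*

$$\Pr\big[\mathbf T(x)=f(x)\text{ and }\kappa(\mathbf T,x)\le\kappa_0\big]\le\tfrac12+\varepsilon. \tag{6}$$

(iii) ***Matching upper bound.*** *For every $h\ge1$, every function $\{0,1\}^N\to\{0,1\}$ is computed by a transformer with $L$ layers, $h$ heads and $\kappa\le2\lceil N^{1/L}/h\rceil$. For $f$, a standard transformer with $L$ layers, $h$ heads, and embedding dimension and MLP width $O(N^{1/L}\log N)$ achieves $\kappa\le4\lceil N^{1/L}\log N/h\rceil$.*

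**Remark 3.2.** Part (ii) does not require good conditioning on every input. A shallow model with few heads that computes $f$ must be ill-conditioned on nearly half of all inputs. Neither $D$ nor $d$ appears in Equation (5), so widening the heads cannot substitute for adding heads.

**Idea of the proof.** The function $f$ is a tree of NOR gates with $L+1$ levels. We reveal a random input in $L$ stages, each of which removes one level of the tree. A softmax head is an average of hard selections, and each stage turns almost all of these selections into shallow decision trees. Because the remaining variables are sparse, about $\kappa$ queries evaluate their average to accuracy $1/\kappa$. After stage $k$, every token of layer $k$ is therefore described by a decision tree of depth about $h\kappa$. This depth does not grow with $k$. At the end, one gate with about $N^{1/L}$ inputs remains, and the output token has read too few of them.

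**Trading depth for heads.** The model in part (i) uses attention to find rare tokens by their content. This ability is what makes a layer expensive. We say that $\mathbf T$ has *selectivity at most $\beta$* if each score is the sum of an arbitrary term that depends only on positions and a term with values in $[0,\beta]$.

**Theorem 3.3.** *Let $\mathbf T$ have $L$ layers, $h$ heads, selectivity at most $\beta$, and $\kappa(\mathbf T)\le\kappa_0$. For every input distribution, every $0<\varepsilon<1$ and every $1\le L'\le L$, some transformer with $L'$ layers, condition number at most 2, and at most*

$$\big(C\,h\,\kappa_0^2\,e^{\beta}\log(2LhN/\varepsilon)\big)^{L/L'} \tag{7}$$

*heads per layer agrees with $\mathbf T$ with probability at least $1-\varepsilon$.*

For one-head models with $L+1$ layers and $\kappa\le4$, a layer can thus be removed using $e^{\beta(1+1/L)}$ heads, up to logarithmic factors. The model in Theorem 3.1(i) has $e^\beta\le20N^{1/L}$. Its well-conditioned $L$-layer replacements therefore need $e^\beta$ heads, again up to logarithmic factors.

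## 4 CONSEQUENCES FOR ARCHITECTURE DESIGN

**Bounded weights.** For standard transformers, the condition number is controlled by the weights. This gives a lower bound that does not mention $\kappa$.

**Corollary 4.1.** *Let $B\ge1$, and consider a standard transformer with $L$ layers and $h$ heads. Assume that its states have norm at most $B$, that all $Q_i,K_i,V_i,\mathbf P$ have operator norm at most $B$, and that its MLPs are $B$-Lipschitz. Suppose that a $B$-Lipschitz logit of the last state predicts $f$ with margin at least $1/B$ on two thirds of all inputs. Then*

$$h^{1+L/2}\,(12B^9)^L\ge c\,N^{1/L}/\log^6N. \tag{8}$$

*In particular, if $L$ is fixed and $B=N^{o(1)}$, then $h\ge N^{\frac{2}{L(L+2)}-o(1)}$, whatever the values of $D$ and $d$.*

The one-head model with $L+1$ layers meets these assumptions with $B$ polylogarithmic in $N$. The separation therefore holds within the class of standard bounded-weight transformers.

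**Leaner configurations.** The redesigns of Anonymous (2026) roughly halve the depth. By Theorem 3.3, halving an even depth is always possible with about $(h\kappa^2e^\beta)^2$ heads if the MLPs are unrestricted. This count depends on the context length only through logarithms. By Theorem 3.1, no such guarantee holds once selectivity of order $\log N$ is allowed, even for models with $\kappa\le4$. Good conditioning alone does not make depth dispensable.

## 5 LIMITATIONS

Our results concern what transformers can represent, and we do not analyze training or report experiments. The hard function is a worst-case task, so the results are consistent with successful depth reductions on natural data. Our condition number describes the whole forward computation and differs from the singular value ratio of a single layer's parameter Jacobian. The constants and logarithms in Equation (5) are not optimized, and the bound is informative only for very large $N$. Theorem 3.3 and the first claim of Theorem 3.1(iii) use unrestricted MLPs. We do not know whether the exponent in Corollary 4.1 is optimal.

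## 6 CONCLUSION

We determined the worst-case rate at which attention heads can replace depth. Going from $L+1$ layers to $L$ layers costs $\widetilde\Theta(N^{1/L})$, which can be paid in heads, in conditioning, or in any product of the two, but not in width. The cost comes from selective attention. When attention depends weakly on content, well-conditioned models can be made shallow with few additional heads.

## A APPENDIX

### A.1 THEORETICAL RESULTS

#### A.1.1 Proof of the lower bound

We first define the function and a way of revealing its input in stages. We then prove three lemmas and combine them.

**The function.** Let $m\ge4$ be the largest integer with $(m2^m)^L\le N$, and put $p=2^{-m}$. Consider a tree with leaves at level 0 and root at level $L+1$. Each node of level $k\ge1$ is a NOR gate with $w_k$ children, so it equals 1 exactly when all its children equal 0. On uniform leaves, it equals 1 with probability $p_k=(1-p_{k-1})^{w_k}$, where $p_0=1/2$.

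For $k\le L$, let $w_k$ be the least integer for which $p_k\le p$. Let $w_{L+1}$ be the least integer for which $p_{L+1}\le1/2$. Then $w_1=m$ and $p_1=p$. Minimality and $1-a\le e^{-a}$ give

$$p(1-p)\le p_k\le p,\quad w_k\le \frac mp\quad(1\le k\le L),\qquad \frac{1-p}2\le p_{L+1}\le\frac12,\quad w_{L+1}\le\frac1p. \tag{9}$$

There are at most $m(m/p)^{L-1}/p\le N$ leaves. We place them, in order, at the last positions of the input, and let $f$ be the value of the root. For the lower bound, we fix the bits at all other positions arbitrarily.

**Parameters.** Assume Equation (5), and set

$$s=\lceil4\log N\rceil,\quad\delta=\frac1{2\kappa_0},\quad t=\frac{9hs^3}{\delta},\quad\lambda=\frac{\varepsilon^2}s,\quad\gamma=\frac1{400s},\quad q=\frac{\lambda\gamma}2,\quad\pi=\frac{4p}q.$$

We have $s\ge24$ and $m\le s/4$, and the maximality of $m$ gives $p\le sN^{-1/L}$. Since $t\pi=57600\,h\kappa_0s^5p/\varepsilon^2$, a small enough constant $c$ ensures

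$$t\pi\le\varepsilon^2/2,\qquad h/\delta\le\varepsilon N,\qquad p\le\pi\le\frac{\lambda}{16m},\qquad\lambda m\le\frac1{16}. \tag{10}$$

**Random projections.** At stage $k=0,\dots,L$, each node of level $k$ has a *status*: fixed to 0, fixed to 1, or free. The free nodes carry variables $y^{(k)}$, which will be independent $\mathrm{Bernoulli}(\pi_k)$ bits. Here $\pi_0=1/2$ and $\pi_k=\pi$ for $k\ge1$. At stage 0, all leaves are free.

To pass from stage $k-1$ to stage $k$, consider a gate $b$ of level $k$ with set of free children $U_b$. For $S\subseteq U_b$, write

$$\nu_b(S)=\pi_{k-1}^{|S|}(1-\pi_{k-1})^{|U_b|-|S|}.$$

Put $\theta_b=0$ if some child of $b$ is fixed to 1, and $\theta_b=\nu_b(\emptyset)$ otherwise. Call $b$ *regular* if $0<\theta_b\le4p$.

Independently for each $b$, we draw a set $S_b\subseteq U_b$ and a label, fixed or free. If $b$ is not regular, we draw $(S,\text{fixed})$ with probability $\nu_b(S)$. If $b$ is regular, we put $a_b=(1-\lambda)\theta_b/\pi\le q$ and use the following probabilities, where $S\ne\emptyset$:

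$$\Pr(\emptyset,\text{fixed})=\lambda\theta_b,\qquad\Pr(S,\text{free})=\frac{a_b\,\nu_b(S)}{1-\theta_b},\qquad\Pr(S,\text{fixed})=\frac{(1-\lambda\theta_b-a_b)\,\nu_b(S)}{1-\theta_b}. \tag{11}$$

The collection $\sigma_k$ of these draws defines a substitution. For $j\in U_b$,

$$y_j^{(k-1)}=\begin{cases}0&j\notin S_b,\\1&j\in S_b\text{ and }b\text{ is fixed},\\1-y_b^{(k)}&j\in S_b\text{ and }b\text{ is free}.\end{cases} \tag{12}$$

A free gate has value $y_b^{(k)}$. A fixed gate has a constant value, which becomes its status. After drawing $\sigma_1,\dots,\sigma_L$, we draw $y^{(L)}$ with independent $\mathrm{Bernoulli}(\pi)$ entries. Equation (12) then determines all earlier variables, down to the leaves $y^{(0)}$ of the input $x$.

The first lemma shows that this process generates a uniform input while revealing little about $f$.

**Lemma A.1.** *Given $\sigma_1,\dots,\sigma_k$, the entries of $y^{(k)}$ are independent $\mathrm{Bernoulli}(\pi_k)$ bits. In particular, the leaves are uniform. Moreover,*

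$$\mathbb E\,\Big|\Pr[f(x)=1\mid\sigma_1,\dots,\sigma_L]-\tfrac12\Big|\le\varepsilon/2. \tag{13}$$

*Proof.* **Step 1: The law of the variables.** We use downward induction on $k$. For a regular gate, Equations (11) and (12) produce the zero pattern on $U_b$ with probability $\lambda\theta_b+a_b\pi=\theta_b$. They produce the other patterns in proportion to $\nu_b$. The pattern thus has law $\nu_b$, as it does for irregular gates. Different gates are independent, which proves the first claim.

**Step 2: Few gates are fixed to 1.** The statuses within a level are independent and identically distributed, because they depend on disjoint, identical subtrees. For $k\ge1$, let $\alpha_k$ and $c_k$ be the probabilities of being free and of being fixed to 1. By Step 1, $\alpha_k\pi+c_k=p_k$. We claim that $c_k\le2\lambda p$.

At level 1, every gate has $\theta_b=p$, so $c_1=\lambda p$. For $2\le k\le L$, put $\theta'=(1-\pi)^{|U_b|}$. By induction, $c_{k-1}w_k\le2\lambda m\le1/8$. Hence

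$$\mathbb E\theta'=(1-p_{k-1}+c_{k-1})^{w_k}\le p_k\,e^{2c_{k-1}w_k}\le2p.$$

The variable $\theta'$ is a product of $w_k$ independent factors, each with variance at most $\pi p$ and squared mean at least $1/2$. Therefore

$$\operatorname{Var}\theta'\le4p^2\big(e^{2\pi pw_k}-1\big)\le16\pi mp^2\le\lambda p^2.$$

If $\theta_b>4p$, then $\theta_b=\theta'\le(\theta'-\mathbb E\theta')^2/p$. Since $\mathbb E\theta_b=p_k$, we obtain

$$c_k\le\lambda\,\mathbb E\theta_b+\mathbb E\big[\theta_b\mathbf 1_{\theta_b>4p}\big]\le2\lambda p.$$

**Step 3: The root.** The conditional probability in Equation (13) is a product of $w_{L+1}\le1/p$ independent factors with values in $\{1,1-\pi,0\}$. Each has mean $1-p_L$ and variance at most $\alpha_L\pi^2+c_L\le3\lambda p$. The product has mean $p_{L+1}$ and variance at most $(e^{6\lambda}-1)/4\le3\lambda$. The left side of Equation (13) is thus at most $\sqrt{3\lambda}+p/2\le\varepsilon/2$. □

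A *term* is a conjunction of positive literals $y_j=1$ and negative literals $y_j=0$ on distinct variables. A *list* is a finite sequence of terms such that every assignment satisfies at least one of them. Its output is the index of the first satisfied term. The next lemma shows that one projection turns a list into a shallow decision tree.

**Lemma A.2.** *Fix $\sigma_1,\dots,\sigma_{k-1}$, and put $\rho=\pi_{k-1}/(1-\pi_{k-1})$. Consider a list in $y^{(k-1)}$ whose terms have at most $4s$ positive literals and at most $2/\rho$ negative literals. With probability at least $1-2^{-s}$ over $\sigma_k$, its output is computed by a decision tree in $y^{(k)}$ of depth at most $s$.*

*Proof.* Write $\sigma=\sigma_k$ and $z=y^{(k)}$.

**Step 1: A canonical tree.** The tree works in rounds. A term is *falsified* if one of its literals is forced to be false by $\sigma$ and the answers so far. In each round, take the first term that is not falsified. Let $B$ be the set of free, unqueried gates $b$ such that the term mentions a variable in $S_b$. If $B$ is empty, the term is satisfied and the tree stops. Otherwise, the tree queries $z_b$ for all $b\in B$ and begins another round. This tree computes the list. Let $u(\sigma)$ be its depth.

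**Step 2: Encoding a path.** Suppose $u(\sigma)\ge1$, and choose a deepest path. Its querying rounds $i=1,\dots,r$ have terms $C_i$ and disjoint nonempty sets $B_i$, with $\sum_i|B_i|=u(\sigma)$.

Let $I_i^-$ be the set of variables in $\bigcup_{b\in B_i}S_b$ that occur negatively in $C_i$. For each $b\in B_i$ with $S_b\cap I_i^-=\emptyset$, choose one variable of $S_b$ that occurs positively in $C_i$. Let $I_i^+$ be the set of chosen variables. Then $B_i$ is the set of parents of $I_i^+\cup I_i^-$, and $|B_i|\ge\max(1,|I_i^+|)$.

Define $\sigma'$ by replacing $(S_b,\text{free})$ with $(S_b\setminus I_i^-,\text{fixed})$ for every $i$ and every $b\in B_i$. By Equation (11), the old probability at $b$ divided by the new probability is $\rho^{|S_b\cap I_i^-|}$ times

$$\frac{a_b}{1-\lambda\theta_b-a_b}\qquad\text{or}\qquad\frac{a_b}{\lambda(1-\theta_b)},$$

according to whether the new set is nonempty or empty. Since $a_b,\theta_b\le q\le1/4$, both quantities are at most $2q/\lambda=\gamma$. Thus

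$$\Pr(\sigma)\le\Pr(\sigma')\prod_{i=1}^r\gamma^{|B_i|}\rho^{|I_i^-|}. \tag{14}$$

**Step 3: Decoding.** We claim that $\sigma$ is determined by $\sigma'$, the sets $I_i^\pm$, and the answers along the path. Suppose that we have restored the gates in $B_1,\dots,B_{i-1}$ and assigned them their answers. Keep $\sigma'$ at all other gates.

Every variable whose value was forced at the start of round $i$ has the same value now. Hence all terms before $C_i$ are falsified. The literals of $C_i$ that were not forced lie in the sets $S_b$ with $b\in B_i$, and $\sigma'$ satisfies them by construction. So $C_i$ is the first term that is not falsified, and we can identify it. The sets $I_i^\pm$, given as subsets of its literals, now identify $B_i$ and restore each of its sets $S_b$. This proves the claim.

**Step 4: Summing over encodings.** Multiply Equation (14) by $2^{u(\sigma)}$ and sum over all $\sigma$ with a given $\sigma'$. In round $i$, the term $C_i$ is determined by the earlier rounds. Each choice of $I_i^\pm$ allows $2^{|B_i|}$ answers. The round therefore contributes a factor of at most

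$$\sum_{I^+,I^-}(4\gamma)^{\max(1,|I^+|)}\rho^{|I^-|}\le\big(4\gamma+(1+4\gamma)^{4s}-1\big)(1+\rho)^{2/\rho}\le(0.01+e^{0.04}-1)\,e^2<\frac12.$$

Summing over $r\ge1$ and over $\sigma'$ gives $\mathbb E[2^{u}\mathbf 1_{u\ge1}]\le1$. Markov's inequality completes the proof. □

The third lemma evaluates averages of shallow trees on sparse inputs, using a number of queries that is linear in $1/\delta$.

**Lemma A.3.** *Let $G_1,\dots,G_h$ be convex combinations of decision trees of depth at most $s$ with outputs in the unit ball. Let $z$ have independent $\mathrm{Bernoulli}(\pi)$ entries. There is a decision tree of depth at most $8hs^3/\delta$, with at most $s$ answers equal to 1 on each path, that approximates every $G_i(z)$ within $\delta/2$ with probability at least $1-(h+1)2^{-s}$.*

*Proof.* **Step 1: Query the heavy variables.** Put $\eta=\delta/(8s)$. Let $I$ be the set of variables queried so far, and let $z^I$ equal $z$ on $I$ and 0 elsewhere. Let $\mu_{i,b}$ be the total weight of the trees in $G_i$ that query $b$ on input $z^I$. Then $\sum_b\mu_{i,b}\le s$.

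While some $b\notin I$ has $\max_i\mu_{i,b}>\eta$, query the first such $b$. Abort once $s$ answers have been 1. On stopping, output the vectors $G_i(z^I)$.

An answer 0 does not change $z^I$. The queries therefore fall into at most $s$ phases, each of length at most $hs/\eta$, which gives the depth bound. The answers are independent, so the probability of aborting is at most $(t\pi)^s\le2^{-s}$.

**Step 2: Bound the effect of the other variables.** Condition on a leaf at which the tree has not aborted. The variables outside $I$ are still independent $\mathrm{Bernoulli}(\pi)$ bits. A tree in $G_i$ has the same output on $z$ and $z^I$ unless, on input $z^I$, it queries some $b\notin I$ with $z_b=1$. Hence

$$\|G_i(z)-G_i(z^I)\|_2\le2Y_i,\qquad Y_i=\sum_{b\notin I}\mu_{i,b}z_b.$$

Each coefficient in $Y_i$ is at most $\eta$, and $\pi s/\eta\le t\pi\le1/2$. It follows that $\mathbb Ee^{Y_i/\eta}\le e^{(e-1)\pi s/\eta}\le e$. Thus $\Pr[Y_i>\delta/4]\le e^{1-2s}\le2^{-s}$, and a union bound finishes the proof. □

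*Proof of Theorem 3.1(ii).* Call a decision tree *light* if it has depth at most $t$ and at most $2s$ answers equal to 1 on each path. For each $k\le L$ and each token $n$, we build a light tree $\widetilde X_n^k$ in the variables $y^{(k)}$. It depends only on $\sigma_1,\dots,\sigma_k$, and its leaves are labeled by states. For $k=0$, we use the embedding, which is a tree of depth at most 1. Suppose that the trees for stage $k-1$ have been built.

**Step 1: A softmax head is an average of lists.** Let $\omega_1,\dots,\omega_N$ be independent standard Gumbel variables. For any real scores $\phi_j$, the index that maximizes $\phi_j+\omega_j$ has law $\mathbf{softmax}(\phi)$ (Yellott, 1977).

Fix a head $i$ of layer $k$ and a token $n$. For each position $j$ in the mask, and each consistent pair of leaves of $\widetilde X_n^{k-1}$ and $\widetilde X_j^{k-1}$, form the conjunction of the two paths. This term determines the score $\phi_j$ and the value vector of token $j$. Sort all these terms by decreasing $\phi_j+\omega_j$, breaking ties by a fixed rule.

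Every assignment satisfies exactly one term for each $j$. The head output, evaluated on the states $\widetilde X^{k-1}$, is therefore the expectation over $\omega$ of the value vector of the first satisfied term.

These lists meet the assumptions of Lemma A.2. For $k=1$, we have $\rho=1$ and each term has at most two literals. For $k>1$, each term has at most $4s$ positive literals and at most $2t\le2/\rho$ negative literals.

**Step 2: Apply the projection.** Call $\omega$ *bad* if its list has no decision tree of depth at most $s$ after the substitution $\sigma_k$. By Lemma A.2 and Markov's inequality, the bad $\omega$ have total probability at most $\delta/2$, except with probability $2^{1-s}/\delta$ over $\sigma_k$. Replace the output for each bad $\omega$ by the zero vector. This gives a convex combination $G_i$ of trees of depth at most $s$. Outside the exceptional event, $G_i$ is within $\delta/2$ of the head output on every assignment.

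The leaves of $\widetilde X_n^{k-1}$ also form a list to which Lemma A.2 applies. Except with probability $2^{-s}$, the previous state of token $n$ is thus computed by a tree in $y^{(k)}$ of depth at most $s$. If it is not, we use an arbitrary constant state in its place.

**Step 3: Build the next state.** Run the tree for the previous state. Then run the tree of Lemma A.3 for $G_1,\dots,G_h$, skipping repeated queries, and apply $\mathbf F_n^k$ to the results. This defines a light tree $\widetilde X_n^k$. By Lemma A.1, $y^{(k)}$ has the conditional law required in Lemma A.3.

Over all layers and tokens, the probability that any of these approximations fails is at most

$$LN\,(1+2h/\delta+h+1)\,2^{-s}\le5\varepsilon N^3\,2^{-s}\le\varepsilon/10.$$

If none fails, the states $\widetilde X_n^k(y^{(k)})$ form a $\delta$-perturbed run on $x$. If also $\kappa(\mathbf T,x)\le\kappa_0<1/\delta$, then

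$$\mathbf T(x)=\mathbf H\big(\widetilde X_N^L(y^{(L)})\big).$$

**Step 4: The prediction is nearly constant.** The last tree makes at most $t$ queries. Except with probability $t\pi\le\varepsilon/4$, all answers are 0, and its prediction is then a bit determined by $\sigma_1,\dots,\sigma_L$. By Equation (13), such a bit equals $f(x)$ with probability at most $1/2+\varepsilon/2$. The probability in Equation (6) is therefore at most

$$\frac12+\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon{10}\le\frac12+\varepsilon.\qquad\square$$

#### A.1.2 Proof of the upper bounds

*Proof of Theorem 3.1(i).* **Step 1: The states.** We represent each node of the tree by the last leaf below it. Each leaf has an address whose $k$-th digit lies in $\{1,\dots,w_k\}$. Write each digit in binary with entries $\pm1$, and let $\mathrm{code}_{>k}(n)$ collect the digits above $k$. Two leaves have the same level-$k$ ancestor exactly when these codes agree. Let $r_k(n)\in\{0,1\}$ indicate that $n$ represents a node of level $k$. Positions that are not leaves receive an arbitrary address and flags equal to 0.

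The state of token $n$ contains its address, its flags, a constant 1, a register $u_n\in[0,1]$, and a scratch coordinate. Initially $u_n=x_n$ and the scratch coordinate is 0. The dimension is $O(\log N)$. We maintain that, after layer $k$, every representative of a level-$k$ node holds the value of that node in its register.

**Step 2: One layer evaluates one level.** Put $w=m2^m$, $\beta=\ln(20w)$ and $\Gamma=\beta+\ln(20N)$. Layer $k$ uses the value $u_j$ and the bilinear score

$$\Gamma\big(\langle\mathrm{code}_{>k}(n),\mathrm{code}_{>k}(j)\rangle+r_{k-1}(j)\big)+\beta u_j. \tag{15}$$

Suppose that $n$ represents a gate of level $k$. The positional part of the score is largest exactly at the representatives of its children, which all lie at or before $n$. Elsewhere it is smaller by at least $\Gamma$. After a common rescaling, each child has weight $1$ or $e^\beta$, and all other tokens together have weight at most $1/20$. The head output is thus at most $0.05$ if all children are 0. Otherwise, it is at least $e^\beta/(e^\beta+w+1/20)\ge0.9$.

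This output is added to the scratch coordinate. Let $\chi$ equal 1 below $0.4$, equal 0 above $0.6$, and be linear in between. A residual ReLU MLP with one hidden layer writes $\chi$ of the scratch coordinate into the register and clears the scratch coordinate. The result is the value of the gate, even under perturbations of size $1/4$. Token $N$ represents the root, so the model computes $f$ with $\kappa\le4$. Its selectivity is at most $\beta$, and $e^\beta\le20N^{1/L}$. □

*Proof of Theorem 3.1(iii).* **Step 1: Arbitrary functions.** Put $g=\lceil N^{1/L}/h\rceil$. After layer $\ell$, the input is divided into consecutive intervals of length $(hg)^\ell$, with the final interval possibly shorter. The last token of each interval knows all the bits in it.

The next layer merges up to $hg$ intervals at a time. Each head attends uniformly to the last tokens of at most $g$ of them. The value of a token is the standard basis vector indexed by its position and the string that it knows. Each coordinate of a head output is then either 0 or at least $1/g$, so all strings can be recovered under perturbations smaller than $1/(2g)$. Since $(hg)^L\ge N$, the last token learns $x$, and $\kappa\le2g$.

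**Step 2: A standard model for $f$.** We merge the first two layers of the model in part (i). Each level-2 gate has $W=w_1w_2\le N^{1/L}\log N$ leaves. Number them by slots $1,\dots,W$, and divide the slots into at most $h$ groups of size at most $g=\lceil W/h\rceil$. Add $e_{\mathrm{slot}(j)}$, $x_je_{\mathrm{slot}(j)}$ and $W$ scratch coordinates to the embedding. Head $i$ uses the score

$$\ln(20gN)\,\big(\langle\mathrm{code}_{>2}(n),\mathrm{code}_{>2}(j)\rangle+\mathbf 1[j\text{ is a leaf with slot in group }i]\big).$$

Its value is $x_je_{\mathrm{slot}(j)}$ restricted to group $i$, and it writes to the scratch coordinates of that group. Unused heads have zero output projection.

At a representative of a level-2 gate, the attention on unintended tokens is at most $1/(20g)$. Under perturbations of size $1/(4g)$, each scratch coordinate times its group size is therefore within $0.3$ of the corresponding bit. One hidden ReLU layer recovers the bits using $1-\chi$. Two more evaluate the two levels of gates using $\mathrm{NOR}(a)=\mathrm{ReLU}(1-\sum_ja_j)$. The remaining $L-1$ layers are those of part (i), and $\kappa\le4g$. □

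#### A.1.3 Proof of the remaining results

*Proof of Theorem 3.3.* We estimate attention by sampling keys, as Yu & Alman (2025) do for bounded scores. We use Bernstein's inequality in Hilbert space (Pinelis, 1994). It states that the average of $R$ independent centered vectors, each with norm at most $M$ and second moment at most $\tau^2$, has norm at least $u$ with probability at most $2\exp\big(-Ru^2/(2\tau^2+2Mu/3)\big)$.

**Step 1: Sample the keys.** Put $\delta=1/(2\kappa_0)$. Independently for each layer, head and token, draw $R$ positions from the softmax of the positional part of the scores. These draws do not depend on $x$. Write $\psi_j\in[0,\beta]$ for the other part of the score. Replace the head output by the weighted average $\widehat{\mathbf A}$ of the sampled values, with weights proportional to $e^{\psi_j}$.

Fix $x$ and the draws of the earlier layers. For a sampled position $j$, let $W=e^{\psi_j}/\mathbb Ee^{\psi_j}$. Then $0<W\le e^\beta$ and $\mathbb EW=1$, and the exact head output on the current states is $\mathbf A=\mathbb E[Wv_j]$. The vector $(W,Wv_j)$ has norm at most $\sqrt2e^\beta$ and second moment at most $2e^\beta$.

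Take $R=\lceil Ce^\beta\delta^{-2}\log(2LhN/\varepsilon)\rceil$. The sample mean $(\overline W,\overline{Wv})$ is then within $\delta/2$ of $(1,\mathbf A)$, except with probability $\varepsilon/(LhN)$. In that case, since $\|\widehat{\mathbf A}\|_2\le1$,

$$\|\widehat{\mathbf A}-\mathbf A\|_2=\big\|(1-\overline W)\widehat{\mathbf A}+\overline{Wv}-\mathbf A\big\|_2\le\delta.$$

**Step 2: Fix the draws.** For each $x$, the sampled network is a $\delta$-perturbed run with probability at least $1-\varepsilon$. Some fixed choice of draws therefore agrees with $\mathbf T$ with probability at least $1-\varepsilon$ over the input. Its output depends on at most $(1+hR)^L$ fixed positions, including position $N$. Apply Step 1 of the proof of Theorem 3.1(iii) to these positions, with $g=1$ and $\lceil(1+hR)^{L/L'}\rceil$ heads. This gives Equation (7). □

*Proof of Corollary 4.1.* Follow each MLP by the projection onto the ball of radius $B$. This changes no exact run and preserves the Lipschitz bound. Values now have norm at most $B^2$, so a normalized perturbation of size $\delta$ has absolute size $B^2\delta$.

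Let $\Delta_\ell$ be the largest error in a state after layer $\ell$ of a $\delta$-perturbed run. In that layer, each score changes by at most $2B^3\Delta_{\ell-1}$. Each row of attention weights therefore changes by at most $4B^3\Delta_{\ell-1}$ in the 1-norm. Each head output changes by at most $5B^5\Delta_{\ell-1}+B^2\delta$, which gives

$$\Delta_\ell\le6\sqrt h\,B^7(\Delta_{\ell-1}+\delta),\qquad\text{and hence}\qquad\Delta_L\le2\big(6\sqrt h\,B^7\big)^L\delta.$$

On an input with margin at least $1/B$, the prediction is unchanged when $B\Delta_L<1/B$. On such inputs, $\kappa(\mathbf T,x)\le(12\sqrt h\,B^9)^L$. They are correctly classified and form at least two thirds of all inputs, so Theorem 3.1(ii) with $\varepsilon=1/7$ gives Equation (8). □
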